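\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Rational procedures for positive definite completion beyond decomposable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a decomposable graph, a positive definite completion can be constructed with polynomially many rational operations, however ill conditioned the data are. We determine all patterns of block matrices with this property. They are the graphs obtained by gluing complete graphs and thickened four-cycles along complete sets. For every other pattern, once the blocks are large enough, no completion procedure with a bounded number of steps exists, even if radicals may be extracted. The positive result rests on a procedure that writes a nonnegative polynomial or matrix polynomial in one variable as a weighted sum of squares, using a number of rational operations polynomial in its degree and size alone. As a further consequence, the Kalman--Yakubovich--Popov inequality of a controllable system can be solved exactly with polynomially many rational operations.
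\end{abstract}

\section{Introduction}

A partial matrix over a graph $\G$ is a real symmetric matrix of which only the diagonal and the entries indexed by edges are known. The positive definite completion problem asks for values of the other entries that make the matrix positive definite. When the vertices stand for random vectors, the entries are blocks. For instance, the four-cycle gives
\begin{equation}\label{eq:c4}
\Gamma=\begin{pmatrix}
\Gamma_{11}&\Gamma_{12}&?&\Gamma_{14}\\
\Gamma_{21}&\Gamma_{22}&\Gamma_{23}&?\\
?&\Gamma_{32}&\Gamma_{33}&\Gamma_{34}\\
\Gamma_{41}&?&\Gamma_{43}&\Gamma_{44}
\end{pmatrix}.
\end{equation}

Grone et al.\ \cite{GJSW} solved the problem for decomposable graphs. Ben-David and Rajaratnam \cite{BR} gave rational procedures of polynomial complexity for completion in the Gaussian model of any directed acyclic graph (DAG). They observed that no procedure of this kind is known for undirected graphs that are not decomposable. They also showed that trying all DAG versions of the graph does not supply one, even for the four-cycle.

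Several results bear on this question. Completability is understood for scalar cycles \cite{BJT} and for cycle completable graphs \cite{BJL,CM}. Laurent \cite{L00} gave polynomial algorithms for graphs of bounded minimum fill-in, in the bit model, and for graphs without a $K_4$ minor, in the real number model. These classes do not contain \eqref{eq:c4} with blocks of arbitrary size. Interior point methods apply to every graph, but their iteration bounds grow without limit as the data approach the boundary of the completable cone. Sturmfels and Uhler \cite{SU} proved that the completion of maximum determinant is rational only for decomposable graphs. This leaves open whether some other completion can be computed rationally.

In this paper we answer the question for all block patterns. We define a class of \emph{$C_4$-decomposable} graphs, which contains the decomposable graphs and the patterns \eqref{eq:c4}. Over these graphs, completability can be decided and a completion constructed with polynomially many arithmetic operations and comparisons. Over any other graph, with blocks of size $504$, no finite procedure constructs completions, even with radicals.

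The main work lies in a problem about polynomials. By theorems of Artin \cite{Ar} and Cassels \cite{Ca}, a nonnegative polynomial in one variable is a weighted sum of squares over the field generated by its coefficients. The standard algorithms for finding such a sum approximate roots or minima, and their cost depends on the coefficients; see \cite{MSS} and its references. The general effective solution of Hilbert's 17th problem \cite{LPR} is uniform in the coefficients, but its bounds are towers of exponentials. We give a procedure whose number of operations is polynomial in the degree alone. To our knowledge no such procedure was known.

The paper is organized as follows. Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:sos} treats sums of squares, and \S\ref{sec:comp} derives the completion procedure. In \S\ref{sec:char} we show that the class of $C_4$-decomposable graphs cannot be enlarged. Section~\ref{sec:kyp} contains the application to the Kalman--Yakubovich--Popov inequality.

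\section{Preliminaries}\label{sec:pre}

\subsection{Graph theoretic notation and terminology}

Graphs are finite and undirected. A set of vertices is \emph{complete} if its members are pairwise adjacent. A \emph{complete separator} is a complete set, possibly empty, whose removal leaves a disconnected graph. A \emph{hole} is an induced cycle of length at least four, and a graph without holes is \emph{decomposable}.

We use two standard facts. A decomposable graph that is not complete has a complete separator \cite{Di}. Every graph on $p$ vertices can be split repeatedly along complete separators, in polynomial time, into at most $p$ induced subgraphs that have no complete separator \cite{Ta}.

\begin{definition}
A \emph{thick four-cycle} is a graph whose vertices are partitioned into sets $A_0,\dots,A_4$, with $A_1,\dots,A_4$ nonempty, such that the nonadjacent pairs are exactly those in $A_1\times A_3$ and $A_2\times A_4$. A graph is \emph{$C_4$-decomposable} if each of its induced subgraphs without a complete separator is complete or is a thick four-cycle.
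\end{definition}

Thus the $C_4$-decomposable graphs are those built from complete graphs and thick four-cycles by gluing along complete sets. Thick four-cycles also occur among the building blocks in Laurent's description of the graphs of sparsity order at most two \cite{L01}.

Let $\G^{(k)}$ be the graph obtained from $\G$ by replacing each vertex by a complete set of size $k$, and each edge by all edges between the two sets. Partial matrices over $\G^{(k)}$ are partial matrices over $\G$ with $k\times k$ blocks. If $\G$ is $C_4$-decomposable, so is $\G^{(k)}$.

\subsection{Completion procedures}

A \emph{rational procedure} acts on real inputs by the four arithmetic operations and sign tests, with rational constants. It is \emph{fast} if the number of operations is bounded by a polynomial in the dimensions and degrees of the input. As in \cite{BR}, we count operations. We make no claim about the bit length of intermediate numbers.

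Solving linear systems and computing characteristic polynomials, greatest common divisors, squarefree factorizations and minors of polynomial matrices are all fast.

A \emph{finite procedure with radicals} is a finite computation tree that may use arbitrary real constants, arithmetic operations, sign tests, and real $r$-th roots of nonnegative numbers for any $r$. It is a \emph{completion procedure} for a graph if it returns a positive definite completion of its input whenever one exists.

\begin{Ex}\label{ex:scalar}
Let \eqref{eq:c4} be scalar with unit diagonal, and put $\Gamma_{12}=a$, $\Gamma_{23}=b$, $\Gamma_{34}=c$, $\Gamma_{14}=d$, all of modulus less than one. By \cite{GJSW}, a value $x$ of the entry $(1,3)$ extends to a positive definite completion exactly when
\[
\max\{x^2-2abx+a^2+b^2,\ x^2-2cdx+c^2+d^2\}<1.
\]
The left side is smallest at one of the points
\[
ab,\qquad cd,\qquad \frac{a^2+b^2-c^2-d^2}{2(ab-cd)}.
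\]
The first two come from DAG completions. For $(a,b,c,d)=(0.6,0.9,0.1,0.9)$ every DAG version fails \cite{BR}, but the third value, $x=7/18$, succeeds.
\end{Ex}

\section{The sum of squares problem in one variable}\label{sec:sos}

A \emph{weighted sum of squares} is an expression $\sum_j w_jg_j^2$ with real $w_j\ge0$. If the $g_j$ lie in a space of dimension $n$, the number of terms can be reduced to $n$ by a fast procedure: form the Gram matrix $\sum_jw_jg_jg_j^T$ of coefficient vectors and compute its $LDL^T$ decomposition. We apply this reduction after every operation on such sums.

\subsection{Preliminaries}

Let $f\in\R[t]$ be squarefree, of degree $n\ge2$, and without real roots. Put $\A=\R[t]/(f)$, which is isomorphic to $\mathbb C^{n/2}$. The \emph{values} of $u\in\A$ are the numbers $u(z)$ at the $n$ roots $z$ of $f$. Write
\[
\|u\|=\max_z|u(z)|,\qquad \Tr u=\sum_z u(z),\qquad
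\nu(u)=\max_{1\le k\le n}|\Tr u^k|^{1/k}.
\]
The values are the eigenvalues of multiplication by $u$, so $\Tr u$ is computed rationally. We never compute the roots, the values, or $\nu(u)$ itself. Comparisons involving $\nu(u)$ are made by raising both sides to a suitable power.

The first lemma uses a power sum estimate of the kind studied by Tur\'an to construct an approximate Auerbach basis.

\begin{lemma}\label{lem:basis}
For all $u\in\A$ we have $\|u\|/2\le\nu(u)\le n\|u\|$. A fast procedure finds a basis $u_1=1,u_2,\dots,u_n$ of $\A$ such that, with $\nu_i=\nu(u_i)$, the Euclidean norm
\[
\Big|\sum_i y_iu_i\Big|=\Big(\sum_i y_i^2\nu_i^2\Big)^{1/2}
\]
satisfies $\kappa^{-1}\|y\|\le|y|\le\kappa\|y\|$, where $\kappa=2n^2(1+n2^n)^n$.
\end{lemma}

\begin{proof}
The bound $\nu(u)\le n\|u\|$ is clear. By Newton's identities and induction, the $j$-th elementary symmetric function of the values has modulus at most $\nu(u)^j$. Hence all values have modulus at most $2\nu(u)$.

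For $u\ne0$, choose $k$ attaining the maximum in $\nu(u)$, and put
\[
\phi_u(y)=\Tr(u^{k-1}y)/\Tr(u^k).
\]
Then $\phi_u(u)=1$ and $|\phi_u(y)|\le n2^n\|y\|/\|u\|$. Starting from $u_1=1$, let $u_{i+1}$ be any nonzero element in the common kernel of $\phi_{u_1},\dots,\phi_{u_i}$. This yields a basis.

For $y=\sum y_iu_i$ put $y^{(i)}=\sum_{j\ge i}y_ju_j$. Then $y_i=\phi_{u_i}(y^{(i)})$, and so
\[
\|y_iu_i\|\le n2^n\|y^{(i)}\|,\qquad
\|y^{(i+1)}\|\le(1+n2^n)\|y^{(i)}\|.
\]
Thus $\|y_iu_i\|\le(1+n2^n)^n\|y\|$ for every $i$, which gives $|y|\le\kappa\|y\|$. The triangle inequality gives $\|y\|\le2\sqrt n\,|y|$.
\end{proof}

We fix the constants
\[
\lambda=(9n^4)^n,\qquad \theta=\frac1{4n\kappa^2\lambda^2},\qquad \eta=\theta^4.
\]
They depend only on $n$, and $\log(1/\theta)=O(n^2)$.

\subsection{Writing $-1$ as a weighted sum of squares in $\A$}

We first produce a square of controlled size whose real part is negative at some root in a prescribed set. The difficulty is that we cannot normalize the basis, since the $\nu_i$ are radicals. A signature count avoids the normalization.

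\begin{lemma}\label{lem:neg}
Let $e\in\A$ be given, and suppose that $\|e-\chi\|\le\eta$ for some nonzero idempotent $\chi\in\A$. A fast procedure finds $u\in\A$ and $w>0$ such that $s=wu^2$ satisfies $\|s\|\le\theta^{-2}$, and
\[
\operatorname{Re}s(z)\le-\frac1{2n}\quad\text{at some root $z$ with $\chi(z)=1$.}
\]
\end{lemma}

\begin{proof}
Let $\beta(y,y')=\Tr(eyy')$, and let $H=(\beta(u_i,u_j)/\nu_i\nu_j)$ be its matrix in the orthonormal basis $u_i/\nu_i$.

Suppose $\chi$ equals $1$ at $2m$ roots. The form $\Tr(\chi y^2)$ has rank $2m$. It is at least $\|y\|^2$ on the $m$-dimensional space of elements of $\chi\A$ with real values. It is at most $-\|y\|^2$ on the $m$-dimensional space of those with imaginary values. It differs from $\beta(y,y)$ by at most $n\eta\kappa^2|y|^2$. Consequently $H$ has $m$ eigenvalues at least $\kappa^{-2}/2$, and $m$ eigenvalues at most $-\kappa^{-2}/2$. The others have modulus at most $n\eta\kappa^2$.

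Apply symmetric elimination to $H$, starting with the pivot $H_{11}$. Since $H_{11}=\Tr(e)/n^2\ge n^{-2}$ and $|H_{ij}|\le8n$, the first multipliers have modulus at most $8n^3$. Then use the pivoting rule of Bunch and Parlett \cite{BP} in the following form, where $\mu$ is the largest modulus of an entry of the current Schur complement.
\begin{itemize}
\item If nothing is left, or if $\mu<\theta$, stop.
\item Otherwise, if some diagonal entry has modulus at least $\mu/2$, pivot on it.
\item Otherwise, pivot on a $2\times2$ principal block whose off-diagonal entry has modulus $\mu$.
\end{itemize}
In the last two cases the multipliers have modulus at most $2$, and the eigenvalues of the pivot have modulus at least $\theta/2$. A $2\times2$ pivot has one eigenvalue of each sign.

After a permutation we obtain $H=LDL^T$. Here $L$ is unit triangular, and $L$ and $L^{-1}$ have operator norm at most $\lambda$. The matrix $D$ is the direct sum of the pivots and a remainder of norm less than $n\theta$.

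By the minimax principle, the ordered eigenvalues of $D$ are those of $H$ multiplied by factors in $[\lambda^{-2},\lambda^2]$. So $m$ of them are at least $2n\theta$, another $m$ are at most $-2n\theta$, and the rest have modulus less than $\theta/2$. The eigenvalues of the pivots are therefore exactly the $2m$ large ones, and the pivots have total signature zero. The first pivot is positive and each $2\times2$ pivot has signature zero. Hence some $1\times1$ pivot is negative.

The corresponding column of $L^{-T}$ represents an element $u$ with $|u|\le\lambda$ and $\beta(u,u)\le-2n\theta$. Put $s=u^2/|\beta(u,u)|$. Then
\[
\|s\|\le\frac{\kappa^2\lambda^2}{2n\theta}\le\theta^{-2},\qquad
\Tr(\chi s)\le\Tr(es)+n\eta\|s\|\le-\frac12,
\]
and the required root exists.

It remains to see that this is rational. We carry out the elimination on the matrix $(\beta(u_i,u_j))$, whose Schur complements differ from those of $H$ only by the diagonal scaling. Choosing pivots requires comparisons of numbers of the form $|b|/\nu_i\nu_j$. These become rational after raising to a power at most $n^4$. The elimination gives a nonzero multiple of $u$, and $s$ is unchanged when $u$ is rescaled.
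\end{proof}

Call an element of $\A$ \emph{certified} if we hold a representation of it as a weighted sum of squares. Sums and products of certified elements can be certified fast. So can inverses, because $x^{-1}=x\,(x^{-1})^2$. In particular, Roberts' iteration $x\mapsto(x+x^{-1})/2$ for the sign function \cite{Ro} preserves certified elements.

\begin{proposition}\label{prop:minus}
The following procedure is fast and writes $-1$ as a weighted sum of squares in $\A$.
\begin{enumerate}
\item[(1)] Set $\sigma=1$ and $T=\lceil8\log_2(1/\theta)\rceil$.
\item[(2)] Set $e=(1+\sigma)/2$. If $\Tr e<1$, go to step (5). Otherwise compute $s$ by Lemma~\ref{lem:neg}.
\item[(3)] For each $c\in\{j/(4n^2):0\le j\le n\}$, start from
\[
x=(1-e)^2\sigma+e^2(s+c)
\]
and apply $x\mapsto(x+x^{-1})/2$ exactly $T$ times. Discard $c$ if an inverse does not exist.
\item[(4)] Choose a resulting $x$ with $\nu(x^2-1)\le\eta/2$ and $\Tr x\le\Tr\sigma-1$. Replace $\sigma$ by $x$ and return to step (2).
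\item[(5)] Compute the characteristic polynomial $\sum_jc_jt^j$ of multiplication by $\sigma$, and return $-1=\sum_{j\ge1}(c_j/c_0)\sigma^j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Whenever step (2) begins, $\sigma$ is certified and $\|\sigma^2-1\|\le\eta$. Each value of $\sigma$ is then within $\eta$ of $1$ or $-1$. Let $\chi$ be the idempotent equal to $1$ at the roots where $\sigma$ is near $1$. We have $\|e-\chi\|\le\eta$, and $\Tr e\ge1$ exactly when $\chi\ne0$. So Lemma~\ref{lem:neg} applies when it is called.

We show that step (4) can be performed. The values of $s$ have at most $n/2$ distinct real parts. Hence one of the $n+1$ choices of $c$ satisfies $|\operatorname{Re}s(z)+c|\ge1/(8n^2)$ at every root.

For this $c$, the initial value $x(z)$ is within $1/(16n^2)$ of $-1$ where $\chi(z)=0$, and within the same distance of $s(z)+c$ where $\chi(z)=1$. Thus $|x(z)|\le2\theta^{-2}$ and $|\operatorname{Re}x(z)|\ge\theta$ at all roots. The real part is negative wherever $\chi=0$. Since $c\le1/(4n)$, it is also negative at the root supplied by Lemma~\ref{lem:neg}.

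Fix a root and let $\varepsilon$ be the sign of $\operatorname{Re}x(z)$. Each iteration squares the number $(x(z)-\varepsilon)/(x(z)+\varepsilon)$, whose squared modulus is initially at most $1-\theta^6$. All iterates are therefore invertible, and after $T$ steps this number has modulus at most $\exp(-\theta^{-2}/2)$. It follows that $\|x^2-1\|\le\eta/(2n)$. Moreover $x$ has more values near $-1$ than $\sigma$ has. Both conditions in step (4) hold.

The trace of $\sigma$ stays in $[-n-1,n]$, so there are at most $2n+1$ rounds. Each round is fast. At step (5), all values of $\sigma$ have negative real part. Its characteristic polynomial is then a product of real linear and quadratic factors with positive coefficients. So all $c_j$ are positive, and the Cayley--Hamilton theorem gives the asserted identity.
\end{proof}

\subsection{Polynomials and matrix polynomials}

We need a fast matrix form of Cassels' theorem on removing denominators \cite{Ca}. The proof follows the classical method of neighbouring lattices, and amounts to solving a linear system.

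\begin{lemma}\label{lem:cassels}
Let $W$ be a positive diagonal $N\times N$ matrix. Let $R$ be an $N\times m$ matrix over $\R(t)$ such that $R^TWR$ is polynomial. A fast procedure finds a polynomial matrix $\widetilde R$ with $\widetilde R^TW\widetilde R=R^TWR$.
\end{lemma}

\begin{proof}
Put $\langle x,y\rangle=x^TWy$ and $\Lambda=R\,\R[t]^m$, so that $\langle\Lambda,\Lambda\rangle\subseteq\R[t]$. Let $Z$ be the real vector space of strictly proper parts of elements of $\Lambda$. It is spanned by the strictly proper parts of the columns of $t^jR$, for $j$ less than the degree of a common denominator of $R$.

Call $v=c+z$, with $c\in\R^N$ and $z\in Z$, \emph{integral} if $\langle v,\Lambda\rangle\subseteq\R[t]$. Let $v=c+z$ and $v'=c'+z'$ be integral. Write $v=x+y$ and $v'=x'+y'$, with $x,x'\in\Lambda$ and $y,y'$ polynomial. Then
\[
\langle v,v'\rangle=\langle v,x'\rangle+\langle x,v'\rangle-\langle x,x'\rangle+\langle y,y'\rangle
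\]
is a polynomial. Letting $t\to\infty$ shows that
\begin{equation}\label{eq:iso}
\langle v,v'\rangle=\langle c,c'\rangle.
\end{equation}

For any $v=c+z$, consider the functional sending $x\in\Lambda$ to the coefficient of $t^{-1}$ in the expansion of $\langle v,x\rangle$ at infinity. It vanishes when $x$ is polynomial, and so defines an element of $Z^*$. Since $\Lambda$ is an $\R[t]$-module, this element is zero exactly when $v$ is integral. For fixed $c$, integrality is therefore a square linear system in $z$. When $c=0$, equation \eqref{eq:iso} forces $z=0$. So the system is nonsingular.

Let $O$ be the matrix whose columns are the integral vectors belonging to the standard basis of $\R^N$. By \eqref{eq:iso}, $O^TWO=W$. Hence $\widetilde R=O^{-1}R=W^{-1}O^TWR$ is polynomial and has the required property.
\end{proof}

\begin{theorem}\label{thm:sos}
Let $Q(t)$ be a real symmetric matrix polynomial with $Q(t)\succeq0$ for all real $t$. A fast procedure finds numbers $w_j\ge0$ and polynomial vectors $g_j$ with
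\[
Q(t)=\sum_jw_j\,g_j(t)g_j(t)^T.
\]
\end{theorem}

\begin{proof}
First let $Q$ be a nonzero scalar polynomial. We use the classical descent on the degree. Write $Q=q^2f$ with $f$ squarefree. Then $f$ is positive on $\R$, and we may assume that its degree $n$ is positive. Proposition~\ref{prop:minus} gives
\[
1+\sum_jw_jg_j^2=fh,\qquad \deg g_j<n.
\]
Here $h$ is positive on $\R$ and $\deg h\le n-2$. One recursive call writes $h$ as a weighted sum of squares. Then $f=(fh)\,h/h^2$ is a weighted sum of squares of rational functions, and Lemma~\ref{lem:cassels} removes the denominator. The recursion has at most $\deg Q$ levels, each of polynomial cost.

In general, symmetric elimination over $\R(t)$ with diagonal pivots gives $Q=\sum_i(a_i/b_i)\ell_i\ell_i^T$. The pivots $a_i/b_i$ and the entries of the $\ell_i$ are ratios of minors of $Q$, so their degrees are polynomially bounded. The polynomials $a_ib_i$ are nonnegative. Apply the scalar case to each of them, divide by $b_i^2$, and use Lemma~\ref{lem:cassels} once more.
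\end{proof}

\begin{Rem}
For each size and degree, the correctness of the procedure is a first order statement about $\R$. By Tarski's transfer principle it holds over every real closed field. The procedure therefore works over any ordered field, Archimedean or not, when $Q\succeq0$ on the real closure. Its output lies in the field generated by the input.
\end{Rem}

\section{The positive definite completion problem for $C_4$-decomposable graphs}\label{sec:comp}

We reduce \eqref{eq:c4} to a matrix polynomial of degree two. The reduction is close to Ando's characterization of matrices of numerical radius at most one \cite{An}. Define
\[
M_0=\operatorname{diag}(\Gamma_{11},\Gamma_{22},\Gamma_{33},\Gamma_{44}),
\]
\[
M_1=\begin{pmatrix}
0&\Gamma_{12}&0&0\\ \Gamma_{21}&0&0&0\\ 0&0&0&-\Gamma_{34}\\ 0&0&-\Gamma_{43}&0
\end{pmatrix},\qquad
M_2=\begin{pmatrix}
0&0&0&\Gamma_{14}\\ 0&0&\Gamma_{23}&0\\ 0&\Gamma_{32}&0&0\\ \Gamma_{41}&0&0&0
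\end{pmatrix},
\]
and $Q(t)=(1+t^2)M_0+(1-t^2)M_1+2tM_2$.

\begin{proposition}\label{prop:c4}
Suppose that the $p\times p$ partial matrix \eqref{eq:c4} has a positive definite completion. The following fast procedure constructs one.
\begin{enumerate}
\item[(1)] Find $\epsilon>0$ such that $Q(t)\succeq\epsilon(1+t^2)I$ for all real $t$.
\item[(2)] Use Theorem~\ref{thm:sos} to find a skew-symmetric $Z$ with
\[
G(Z)=\begin{pmatrix}M_0+M_1&M_2+Z\\ M_2-Z&M_0-M_1\end{pmatrix}\succ0.
\]
\item[(3)] Fill the blocks $(1,3)$ and $(2,4)$ of $\Gamma$ with $Z_{13}$ and $Z_{24}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c^2+s^2=1$, and attach the unit vectors $(1,0)$, $(c,s)$, $(0,1)$, $(s,-c)$ to the four blocks. Multiplying each block of a positive definite completion by the corresponding inner product gives $M_0+cM_1+sM_2$. By Schur's product theorem this matrix is positive definite. Hence $Q(t)/(1+t^2)\succ0$ on $\R\cup\{\infty\}$.

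For step (1), let $\rho(t)=\det Q(t)/(1+t^2)^p$. If $\rho$ is not constant, let $h$ be the numerator of $\rho'$ with all factors $1+t^2$ removed. The minimum of $\rho$ is either $\rho(\infty)$ or a nonzero eigenvalue of multiplication by $\rho$ in $\R[t]/(h)$. Remove the zero roots from the characteristic polynomial of this map, and call the result $\sum c_jz^j$. Its roots have modulus at least $|c_0|/\sum|c_j|$. We thus obtain a positive lower bound $\rho_0$ for $\rho$. The trace of $Q(t)/(1+t^2)$ is $\operatorname{tr}M_0$, so $\epsilon=\rho_0/(\operatorname{tr}M_0)^{p-1}$ will do.

For step (2), write $Q(t)-\epsilon(1+t^2)I=\sum w_jg_jg_j^T$ with $w_j>0$. Leading terms cannot cancel on the diagonal, so $g_j=a_j+tb_j$. Comparing coefficients shows that
\[
\epsilon I+\sum_jw_j\binom{a_j}{b_j}\binom{a_j}{b_j}^T
\]
has the form $G(Z)$.

For step (3), put $D=\operatorname{diag}(I,I,-I,-I)$ and $E=\operatorname{diag}(I,-I,-I,I)$. The congruences by
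\[
\begin{pmatrix}D&0\\0&-D\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}0&E\\E&0\end{pmatrix}
\]
carry $G(Z)$ to $G(-DZD)$ and $G(-EZE)$. Averaging over them preserves positive definiteness and deletes all blocks of $Z$ except $Z_{13},Z_{31},Z_{24},Z_{42}$. In the averaged matrix, take blocks $1,2$ of the first half and blocks $3,4$ of the second. This principal submatrix is the matrix produced by step (3).
\end{proof}

\begin{corollary}\label{cor:fast}
A fast procedure decides whether a partial matrix over a $C_4$-decomposable graph has a positive definite completion, and constructs one if it does.
\end{corollary}

\begin{proof}
Suppose first that a completion exists. Over a thick four-cycle, the Schur complement of the block $A_0$ is a partial matrix of the form \eqref{eq:c4}, and Proposition~\ref{prop:c4} applies.

In general, split the graph along complete separators and complete each piece. If a complete set $S$ separates $A$ from $B$, positive definite completions on $A\cup S$ and $B\cup S$ are joined by the usual formula $\Sigma_{A,B}=\Sigma_{A,S}\Sigma_S^{-1}\Sigma_{S,B}$. The result is positive definite, because the Schur complement of $\Sigma_S$ is block diagonal.

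For arbitrary input, run this procedure for at most its polynomial number of steps, stopping if a step cannot be performed. Then test whether the output is a positive definite completion. If it is not, none exists.
\end{proof}

\section{Graphs that admit a finite completion procedure}\label{sec:char}

It is natural to ask whether Corollary~\ref{cor:fast} extends to further graphs, perhaps at a much higher cost or with the help of radicals. For block matrices it does not.

\begin{theorem}\label{thm:main}
For a graph $\G$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\G$ is $C_4$-decomposable.
\item[(b)] There is a fast rational completion procedure for the graphs $\G^{(k)}$, $k\ge1$.
\item[(c)] There is a finite completion procedure with radicals for $\G^{(504)}$.
\end{enumerate}
\end{theorem}

The proof needs a graph theoretic lemma and an algebraic one. Two sets of vertices \emph{touch} if they intersect or are joined by an edge. An \emph{obstruction} consists of two connected sets $U,U'$ that do not touch, and three or four connected sets that each touch both. The touching graph of these three or four sets must be three isolated vertices, a path on four vertices, or a four-cycle. We call these the types $3K_1$, $P_4$ and $C_4$. The sets are allowed to overlap.

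\begin{lemma}\label{lem:graph}
A graph that is not $C_4$-decomposable has an obstruction.
\end{lemma}

\begin{proof}
It suffices to show that a noncomplete graph $\G$ with no complete separator and no obstruction is a thick four-cycle. Such a graph has a hole. A hole $v_1,\dots,v_r$ with $r\ge5$ would give an obstruction of type $P_4$, with $U=\{v_1\}$, $U'=\{v_3,\dots,v_{r-1}\}$ and the sets
\[
\{v_2\},\quad\{v_2,v_3\},\quad\{v_4,\dots,v_r\},\quad\{v_r\}.
\]
So every hole has length four. Choose a maximal induced thick four-cycle, with classes $A_0,\dots,A_4$, and suppose that it is not all of $\G$.

The neighbourhood of a component of the remainder is not complete. Hence some connected set outside the classes touches both $A_1$ and $A_3$, or both $A_2$ and $A_4$. Let $P$ be a minimal such set. After relabelling, $P$ is an induced path $x_1,\dots,x_r$, in which only $x_1$ touches $A_1$ and only $x_r$ touches $A_3$. Choose neighbours $a_1\in A_1$ of $x_1$ and $a_3\in A_3$ of $x_r$. In what follows $U=\{a_1\}$ and $U'=\{a_3\}$, and $a_i,a_i'$ denote vertices of $A_i$.

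The set $P$ touches every vertex of $A_2$ or every vertex of $A_4$, since otherwise some triple $P,a_2,a_4$ has type $3K_1$. Say it touches every vertex of $A_2$. It touches all or none of the vertices of $A_4$, since otherwise some $a_2,P,a_4,a_4'$ has type $P_4$. It touches every vertex of $A_0$, since otherwise $P,a_2,a_0,a_4$ has type $P_4$ or $C_4$.

Suppose that $P$ does not touch $A_4$. Then $a_1,P,a_3,a_4$ form a hole, so $r=1$. If $x_1$ were not adjacent to some $a\in A_1\cup A_3$, the sets $\{x_1\},\{a_2\},\{a,a_4\},\{a_4\}$ would have type $P_4$. Thus $x_1$ can be added to $A_2$, contrary to maximality.

Suppose that $P$ touches every vertex of $A_4$. The same reasoning, with the two pairs of classes exchanged, shows that it touches every vertex of $A_1\cup A_3$. If $r=1$, then $x_1$ can be added to $A_0$. If $r>1$, minimality shows that $A_2$ and $A_4$ are touched only by opposite ends of $P$, say by $x_1$ and $x_r$ respectively. Then
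\[
\{a_2\},\quad\{a_2,x_1,\dots,x_{r-1}\},\quad\{x_r,a_4\},\quad\{a_4\}
\]
have type $P_4$. Both cases are contradictions.
\end{proof}

The next lemma adapts Scheiderer's construction of rational polynomials that are sums of squares over $\R$ but not over $\mathbb Q$ \cite{Sc}. For a subfield $F\subseteq\R$, let $F'$ be the smallest subfield of $\R$ that contains $F$ and is closed under real roots of positive elements.

\begin{lemma}\label{lem:poly}
Every countable subfield of $\R$ is contained in a field $F\subseteq\R$ for which there is an $f\in F[x,y]$ of degree six with the following properties.
\begin{enumerate}
\item[(i)] $f=g_1^2+g_2^2$ for some $g_1,g_2\in\R[x,y]$ of degree at most three.
\item[(ii)] $f$ is not of the form $\sigma_0+x\sigma_1+y\sigma_2$ with weighted sums of squares $\sigma_i$ over $F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real monic sextic whose six lower coefficients are algebraically independent over the given field, which has no real roots, and which has a root with negative real part. Let $F$ be obtained by adjoining the coefficients, and let $\alpha_1,\dots,\alpha_6$ be the roots. The Galois group over $F$ is the symmetric group. Every finitely generated subextension of $F'/F$ lies in a solvable extension, so the Galois group over $F'$ contains the alternating group. In particular it is $2$-transitive. Put
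\[
f=\prod_{j=1}^6(x+\alpha_jy+\alpha_j^2).
\]
Pairing conjugate factors proves (i).

Suppose there is a representation as in (ii), and let $g$ be a polynomial whose square occurs with positive weight. Leading forms cannot cancel on the positive quadrant, so $\deg g\le3$. The six lines on which $f$ vanishes meet in the points $p_{ij}=(\alpha_i\alpha_j,-\alpha_i-\alpha_j)$. For a conjugate pair with negative real part, $p_{ij}$ lies in the open positive quadrant, and hence $g(p_{ij})=0$. By $2$-transitivity, $g$ vanishes at all the $p_{ij}$. Each line contains five of them, so $g$ vanishes on all six lines. Thus every such $g$ is zero, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:fast} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that (c) holds and (a) fails. Apply Lemma~\ref{lem:poly} to the field generated by the constants of the procedure. We construct a family of inputs on which the procedure would contradict property (ii).

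\medskip\noindent\emph{Step 1: a linear matrix inequality.}
Let $V_0,V_1,V_2$ be copies of the space of polynomials in $x,y$ of degree at most six. Use monomial bases to identify $V_0\oplus V_1\oplus V_2$ with $\R^{84}$. Write $a\cdot b=(ab^T+ba^T)/2$, and use the same symbol for the span of the products of two subspaces. Define
\[
W=\{(g,g,g):\deg g\le6\},\qquad
W'=\{(-xh_1-yh_2,h_1,h_2):\deg h_i\le5\},
\]
\[
\mathcal N=V_0\cdot V_1+V_0\cdot V_2+V_1\cdot V_2+W\cdot W'.
\]
The linear map $\pi(a\cdot b)=a_0b_0+xa_1b_1+ya_2b_2$, from symmetric matrices to polynomials, vanishes on $\mathcal N$.

Write $(g\cdot h)_i$ for a product within $V_i$. For $g,h$ of degree at most five we have, modulo $\mathcal N$,
\[
(g\cdot xh)_0\equiv(g\cdot h)_1\equiv(xg\cdot h)_0,
\]
and likewise for $y$. Moving one variable at a time gives $(g\cdot h)_0\equiv(gh\cdot1)_0$ whenever $\deg g+\deg h\le6$. Put $A=(f\cdot1)_0$. This matrix has entries in $F$ and satisfies $\pi(A)=f$. By property (i), the affine space $A+\mathcal N$ contains a positive semidefinite matrix.

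\medskip\noindent\emph{Step 2: a partial matrix over the obstruction.}
By Lemma~\ref{lem:graph}, $\G$ has an obstruction. Let $\mathcal H$ be the touching graph of its five or six sets. Assign a subspace $W_u$ to each vertex $u$ of $\mathcal H$. The sets $U,U'$ receive $W,W'$. The other sets, in their order along the path or cycle, receive
\[
\begin{array}{ll}
V_0,\ V_1,\ V_2&\text{for type }3K_1,\\
V_0,\ V_1,\ V_1,\ V_2&\text{for type }P_4,\\
V_0,\ V_1,\ V_1+V_2,\ V_2&\text{for type }C_4.
\end{array}
\]
In each case $\mathcal N$ is the sum of the spaces $W_u\cdot W_v$ over nonadjacent pairs.

Choose rational $84\times84$ matrices $P_u$ with range $W_u$, and let $P$ be the block row $(P_u)_u$. It has a rational right inverse $P^+$. Let $\Pi$ be the orthogonal projector onto $\ker P$. As $Z$ ranges over the symmetric block matrices supported on nonadjacent pairs, $PZP^T$ ranges over $\mathcal N$.

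Let $\Gamma_\epsilon$ be the partial matrix over $\mathcal H^{(84)}$ obtained from
\begin{equation}\label{eq:input}
P^+(A+\epsilon I)(P^+)^T+\epsilon^{-2}\Pi.
\end{equation}
Fix $Z$ with $A+PZP^T\succeq0$. The matrix $P^+(A+\epsilon I)(P^+)^T+Z$ stays bounded as $\epsilon\to0$. On $\ker\Pi=\operatorname{range}P^T$ it is at least a positive constant times $\epsilon I$. By the Schur complement criterion, adding $\epsilon^{-2}\Pi$ makes it positive definite for small $\epsilon>0$. So $\Gamma_\epsilon$ has a positive definite completion.

\medskip\noindent\emph{Step 3: a partial matrix over $\G^{(504)}$.}
Let $(X_u)$ be random vectors whose covariance matrix is such a completion. At each vertex $i$ of $\G$, place a vector $X_u+\epsilon^2\xi_{u,i}$ for each set $u$ of the obstruction that contains $i$. Here the $\xi_{u,i}$ are independent standard normal vectors. Add independent standard variables to bring every block to size $6\cdot84=504$.

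Let $\widetilde\Gamma_\epsilon$ be the resulting partial covariance matrix over $\G^{(504)}$. By the definition of touching, it involves only specified entries of $\Gamma_\epsilon$. Its entries therefore lie in $F(\epsilon)$, and it has a positive definite completion for all small $\epsilon>0$.

Take any positive definite completion of $\widetilde\Gamma_\epsilon$. In it, every variable has standard deviation $O(\epsilon^{-1})$. Two copies of the same coordinate of $X_u$ at adjacent vertices differ by a variable of variance $2\epsilon^4$. As $u$ is connected, any two copies differ by a variable of standard deviation $O(\epsilon^2)$.

Choose one copy of each $X_u$. Their covariance matrix $\Sigma_\epsilon$ agrees with $\Gamma_\epsilon$ on the specified entries up to $O(\epsilon)$. Since $P\Pi=0$, formula \eqref{eq:input} gives
\begin{equation}\label{eq:limit}
\Theta_\epsilon:=P\Sigma_\epsilon P^T\succeq0,\qquad
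\pi(\Theta_\epsilon)=f+O(\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: the limit.}
Run the procedure on $\widetilde\Gamma_\epsilon$. Convergent Puiseux series in $\epsilon$ with coefficients in $F'$ form a field. This field is closed under real roots of positive elements, and each of its elements has constant sign for small $\epsilon>0$. By induction along the finite tree, all small $\epsilon$ follow the same path, and the entries of the output are such series. Form $\Theta_\epsilon$ from this output.

The integral of $\pi(\Theta_\epsilon)$ over $[0,1]^2$ pairs the three diagonal blocks of $\Theta_\epsilon$ with fixed positive definite matrices. By \eqref{eq:limit}, these blocks are bounded. They therefore converge to positive semidefinite matrices with entries in $F'$. Their $LDL^T$ decompositions give $f=\sigma_0+x\sigma_1+y\sigma_2$ with weighted sums of squares over $F'$. This contradicts Lemma~\ref{lem:poly}.
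\end{proof}

\begin{Ex}
The four-cycle and the wheel with four spokes have fast completion procedures for all block sizes. With blocks of size $504$, there is no finite procedure with radicals for any longer cycle, for $K_{2,3}$, or for the octahedron.
\end{Ex}

\begin{Rem}
We have not tried to optimize the number $504$, but it cannot be replaced by $1$. The argument of Example~\ref{ex:scalar}, with three parabolas, gives a rational procedure for scalar entries over $K_{2,3}$. Theorem~\ref{thm:main} classifies block patterns, and the classification for a prescribed small block size remains open.
\end{Rem}

\section{Solving the Kalman--Yakubovich--Popov inequality}\label{sec:kyp}

The inequality below underlies the positive real and bounded real lemmas of control theory. It is usually solved through a Riccati equation, which requires an eigenvalue computation, or by an iterative method. Theorem~\ref{thm:sos} shows that rational operations suffice.

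\begin{proposition}
Let $(A,B)$ be a controllable pair of real matrices, and let $M$ be real symmetric. A fast procedure decides whether there is a symmetric $P$ with
\begin{equation}\label{eq:kyp}
M+\begin{pmatrix}A^TP+PA&PB\\ B^TP&0\end{pmatrix}\succeq0,
\end{equation}
and finds one if there is.
\end{proposition}

\begin{proof}
As in Corollary~\ref{cor:fast}, we may assume that a solution exists. The second matrix in \eqref{eq:kyp} represents the quadratic form $2x^TP(Ax+Bu)$.

By Gaussian elimination, a change of coordinates and a state feedback bring $(A,B)$ to Brunovsk\'y form \cite{Br}. In this form $(x,u)$ has coordinates $\xi_{aj}$ with $0\le j\le k_a$. The vector $x$ consists of those with $j<k_a$, and the corresponding entry of $Ax+Bu$ is $\xi_{a,j+1}$.

As in \cite{WT}, associate with $M$ the matrix polynomial with entries
\[
\widehat M_{ab}(r,s)=\sum_{j,l}M_{aj,bl}\,r^js^l.
\]
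The second matrix in \eqref{eq:kyp} corresponds to $(r+s)\widehat P(r,s)$. As $P$ varies, the left side of \eqref{eq:kyp} therefore ranges over all symmetric $M'$ with $\widehat{M'}(-s,s)=\widehat M(-s,s)$.

In particular, the Hermitian matrix $\Phi(t)=\widehat M(-\mathrm it,\mathrm it)$ is positive semidefinite for real $t$. Apply Theorem~\ref{thm:sos} to
\[
\begin{pmatrix}\operatorname{Re}\Phi&-\operatorname{Im}\Phi\\ \operatorname{Im}\Phi&\operatorname{Re}\Phi\end{pmatrix}.
\]
Multiplying by $(I,\ \mathrm iI)$ on the left and by its adjoint on the right gives $\Phi=\sum w\,g^*g$, with $w>0$ and complex polynomial rows $g$. The diagonal entries show that $\deg g_a\le k_a$.

Write $g_a=\sum_j\ell_{aj}(\mathrm it)^j$ and put $H=\sum w\,\ell^*\ell$. Then $H\succeq0$ and $\widehat H(-s,s)=\widehat M(-s,s)$. The right side has real coefficients, so $M'=\operatorname{Re}H\succeq0$ satisfies the same identity. Dividing $\widehat{M'}-\widehat M$ by $r+s$ gives $P$.
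\end{proof}

\begin{thebibliography}{99}\small
\bibitem{An} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973).
\bibitem{Ar} E. Artin, \"Uber die Zerlegung definiter Funktionen in Quadrate, \emph{Abh. Math. Sem. Univ. Hamburg} 5 (1927).
\bibitem{BJL} W. Barrett, C. R. Johnson and R. Loewy, The real positive definite completion problem: cycle completability, \emph{Mem. Amer. Math. Soc.} 122 (1996).
\bibitem{BJT} W. Barrett, C. R. Johnson and P. Tarazaga, The real positive definite completion problem for a simple cycle, \emph{Linear Algebra Appl.} 192 (1993).
\bibitem{BR} E. Ben-David and B. Rajaratnam, Positive definite completion problems for directed acyclic graphs, arXiv:1201.0310 (2012).
\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970).
\bibitem{BP} J. R. Bunch and B. N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, \emph{SIAM J. Numer. Anal.} 8 (1971).
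\bibitem{Ca} J. W. S. Cassels, On the representation of rational functions as sums of squares, \emph{Acta Arith.} 9 (1964).
\bibitem{CM} M. Chudnovsky and I. M. J. McInnis, Characterizing and generalizing cycle completable graphs, arXiv:2304.09335 (2023).
\bibitem{Di} G. A. Dirac, On rigid circuit graphs, \emph{Abh. Math. Sem. Univ. Hamburg} 25 (1961).
\bibitem{GJSW} R. Grone, C. R. Johnson, E. M. S\'a and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, \emph{Linear Algebra Appl.} 58 (1984).
\bibitem{L00} M. Laurent, Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems, \emph{SIAM J. Matrix Anal. Appl.} 22 (2000).
\bibitem{L01} M. Laurent, On the sparsity order of a graph and its deficiency in chordality, \emph{Combinatorica} 21 (2001).
\bibitem{LPR} H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, \emph{Mem. Amer. Math. Soc.} 263 (2020).
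\bibitem{MSS} V. Magron, M. Safey El Din and M. Schweighofer, Algorithms for weighted sum of squares decomposition of non-negative univariate polynomials, \emph{J. Symbolic Comput.} 93 (2019).
\bibitem{Ro} J. D. Roberts, Linear model reduction and solution of the algebraic Riccati equation by use of the sign function, \emph{Internat. J. Control} 32 (1980).
\bibitem{Sc} C. Scheiderer, Sums of squares of polynomials with rational coefficients, \emph{J. Eur. Math. Soc.} 18 (2016).
\bibitem{SU} B. Sturmfels and C. Uhler, Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry, \emph{Ann. Inst. Statist. Math.} 62 (2010).
\bibitem{Ta} R. E. Tarjan, Decomposition by clique separators, \emph{Discrete Math.} 55 (1985).
\bibitem{WT} J. C. Willems and H. L. Trentelman, On quadratic differential forms, \emph{SIAM J. Control Optim.} 36 (1998).
\end{thebibliography}

\end{document}
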